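# Sharp orders of discrete approximation for convex differential inclusions of elliptic type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the accuracy of the five-point approximation of the scalar inclusion $\Delta u\in V$ on a square, with zero Dirichlet data and $V$ a closed interval. The maximum-norm distance from a solution to the set of all discrete solutions is $O(h^2|\log h|)$ if $\Delta u$ is bounded, and $O(h^2|\log h|^{1/2})$ if all second derivatives are bounded. For $V=[-1,0]$ both orders are attained: the first by one fixed generalized solution, the second by smooth solutions that depend on $h$ and have uniformly bounded second derivatives. The same orders are attained by the error in the optimal value of a convex problem with a state constraint. In particular, for the obstacle problem with zero load and with obstacle and solution in $C^{1,1}$, the classical estimate $O(h^2|\log h|)$ improves on this grid to $O(h^2|\log h|^{1/2})$, and no further.

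*Keywords:* Discrete approximation; Elliptic differential inclusion; Five-point scheme; Lower bounds; Obstacle problem; Harmonic measure

## 1. Introduction

This paper concerns the accuracy of the passage from an elliptic differential inclusion to its discrete approximation. Mahmudov [12] replaced the Laplacian in $\Delta u\in F(u,x)$ by the five-point operator and derived optimality conditions for the discrete problem. He then reached sufficient conditions for the continuous problem by a formal limit, without estimating the distance between the two problems. We ask how good such an estimate can be, and we answer this for the simplest convex mappings $F$.

Error estimates for ordinary differential inclusions are surveyed in [11]. For elliptic inclusions, Beyn and Rieger [5] proved that Galerkin solution sets converge in the Hausdorff distance. The closest quantitative results concern the obstacle problem. There Baiocchi [2] and Nitsche [13] obtained the maximum-norm bound $O(h^2|\log h|)$ for linear finite elements when the obstacle and the solution lie in $W^{2,\infty}$; see also [6] and [14, Theorem 2.22]. For the Poisson equation the logarithm cannot be removed, as Haverkamp [9] and others have shown; see Kopteva [10] and the references there.

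In those counterexamples the discrete right-hand side is prescribed. In an inclusion it may be chosen anew at every node, and a lower bound must hold against all choices. In one variable this freedom removes the error altogether, because a second difference of $u$ is an average of $u''$. We show that in two variables a logarithm survives, and that its power depends on the class of solutions. To our knowledge, both lower bounds and the upper bound with exponent $1/2$ are new.

Section 2 contains auxiliary facts and the statements of the problems.

In Section 3 we prove the two upper estimates. By duality they reduce to an inequality for nonnegative grid functions. The square root comes from combining an entropy estimate for the dual function with an energy estimate for a second derivative of the solution.

In Section 4 we construct a domain, and potentials harmonic in it, whose truncation error accumulates with the same sign over all scales. The domain is given by a lacunary series, a standard source of fractal boundaries in conformal mapping [15].

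In Section 5 we deduce the lower estimates for $V=[-1,0]$. For solutions with bounded second derivatives this requires a truncation that preserves superharmonicity. The two classes of solutions are treated as interchangeable in [12], but the scheme approximates them with different accuracy.

In Section 6 the results are transferred to a convex problem of the type studied in [12], whose minimizer solves the obstacle problem with zero load.

## 2. Auxiliary facts and statements of the problems

Let $R=(0,1)^2$ and let $B$ be its boundary. Let $h=1/N$ with an integer $N\ge4$, and put $L=|\log h|$, $\omega_h=R\cap h\mathbb Z^2$, $\gamma_h=B\cap h\mathbb Z^2$. We write
$$\Delta_hv(x)=h^{-2}\sum_{i=1}^2\,[v(x+he_i)-2v(x)+v(x-he_i)],$$
$$\langle\varphi,v\rangle_h=h^2\sum_{h\mathbb Z^2}\varphi v,\qquad \|v\|_h=\max_{\omega_h\cup\gamma_h}|v|.$$
The letters $c,C$ denote positive absolute constants, and $|D^2u|$ is the operator norm of the Hessian. We identify the plane with $\mathbb C$ and put $\partial=(\partial_1-i\partial_2)/2$. The open disc with centre $w$ and radius $t$ is $\mathbb D(w,t)$, and $\mathbb D=\mathbb D(0,1)$.

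Fix a smooth radial function $\zeta$ of integral one, positive in $\mathbb D$ and zero outside. Let $Z_t$ be convolution with $\zeta_t=t^{-2}\zeta(\cdot/t)$.

**Lemma 2.1.** *If $p\in H^2(\mathbb R^2)$ and $t>0$, then the Fourier multiplier $p(tD)$ is convolution with a function of $L^1$ norm at most $C\|p\|_{H^2}$. In particular, for $\Psi\in C_c^2$,*
$$\|Z_t\Psi-\Psi\|_1\le Ct^2\|\Delta\Psi\|_1. \tag{2.1}$$

**Proof.** Use the Cauchy–Schwarz inequality with the weight $1+|x|^2$, and Plancherel's theorem. For (2.1) take $p=(1-\hat\zeta(\eta))/|\eta|^2$. □

The next lemma is an elementary case of a principle of Alvarez, Lasry and Lions [1].

**Lemma 2.2.** *Let $U\in C^1(\mathbb R^2)$ be superharmonic, let $\lambda>0$, and suppose that $U+\lambda|x|^2/2$ is bounded below. Let $\Gamma$ be its convex envelope. Then $\widetilde U=\Gamma-\lambda|x|^2/2$ is superharmonic and $|D^2\widetilde U|\le\lambda$. Moreover, $\widetilde U(w)=U(w)$ whenever*
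$$U(y)\ge U(w)+\nabla U(w)\cdot(y-w)-\lambda|y-w|^2/2\quad\text{for all }y.$$

**Proof.** Let $x=\sum t_ix_i$ be a convex combination. Then
$$\Gamma(x+y)\le\sum t_i\,[U(x_i+y)+\lambda|x_i+y|^2/2].$$
Average over $|y|=t$ and take the infimum over all such combinations. The mean of $\Gamma$ over the circle is then at most $\Gamma(x)+\lambda t^2/2$, so $\widetilde U$ is superharmonic. Thus $D^2\Gamma$ is nonnegative with trace at most $2\lambda$, which gives the Hessian bound. The last condition says that $U+\lambda|x|^2/2$ has a supporting plane at $w$. □

We also use the following result.

**Lemma 2.3** (Becker [3]). *Let $\psi$ be holomorphic near $\overline{\mathbb D}$, with $\psi'\neq0$ and $(1-|z|^2)|z\psi''/\psi'|\le k<1$ in $\mathbb D$. Then $\psi$ is univalent in $\overline{\mathbb D}$, and the formula*
$$\Psi(z)=\psi(z^*)+(z-z^*)\psi'(z^*),\qquad z^*=1/\bar z,\quad |z|>1,$$
*extends it to a homeomorphism of the plane.*

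Let $V\subset\mathbb R$ be a nonempty closed interval, possibly unbounded. We consider the inclusion and its approximation
$$\Delta u\in V\ \text{ in }R,\qquad u=0\ \text{ on }B, \tag{$I_C$}$$
$$\Delta_hv\in V\ \text{ in }\omega_h,\qquad v=0\ \text{ on }\gamma_h. \tag{$I_A$}$$
A *generalized solution* of $(I_C)$ is a function $u\in H^1_0(R)$ with $\Delta u\in L^\infty$ and $\Delta u\in V$ almost everywhere. Odd periodic reflection extends it to the plane with the same $\|\Delta u\|_\infty$, and $\|u\|_{C^1}\le C\|\Delta u\|_\infty$. If $u\in C^{1,1}(\bar R)$, the extension also has the same $\|D^2u\|_\infty$. Put
$$d_h(u)=\min\{\|u-v\|_h:\ v\text{ solves }(I_A)\}.$$

Next, let $\chi\in C(\bar R)$ with $\chi\le0$ on $B$. Define the convex closed mapping $F(u,x)=(-\infty,0]$ for $u\ge\chi(x)$, and $F(u,x)=\emptyset$ otherwise. In Section 6 we compare the following instances of the problems in [12]:
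$$\text{minimize }\int_Ru\,dx\quad\text{subject to}\quad\Delta u\in F(u,x)\text{ in }R,\quad u=0\text{ on }B, \tag{$P_C$}$$
$$\text{minimize }h^2\sum_{\omega_h}v\quad\text{subject to}\quad\Delta_hv\in F(v,x)\text{ in }\omega_h,\quad v=0\text{ on }\gamma_h. \tag{$P_A$}$$

## 3. Upper estimates for the discrete approximation of the inclusion

**Proposition 3.1.** *Let $\varphi\ge0$ be a grid function vanishing outside $\omega_h$, and put $m=h^2\sum_{h\mathbb Z^2}|\Delta_h\varphi|$. Let $w$ be supported in $\mathbb D(0,4)$, with $f=\Delta w\in L^\infty$. Suppose that $f\le0$ at almost all points of $R$ whose distance from $\operatorname{supp}\varphi$ is less than $3h$. Then*
$$\langle\varphi,\Delta_hw\rangle_h\le Cmh^2L\,\|f\|_\infty. \tag{3.1}$$
*If $D^2w$ is bounded, then also*
$$\langle\varphi,\Delta_hw\rangle_h\le Cmh^2L^{1/2}\|D^2w\|_\infty. \tag{3.2}$$

**Proof.** We may assume that $m>0$.

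*Step 1: interpolation.* Let $\Theta\ge0$ be the tensor-product cubic B-spline. It is supported in $[-2,2]^2$, and its Fourier transform is
$$S(\eta)=\prod_{i=1}^2\Big(\frac{\sin(\eta_i/2)}{\eta_i/2}\Big)^4.$$
Put
$$\Phi_0(x)=\sum_y\varphi(y)\,\Theta\Big(\frac{x-y}h\Big),\qquad \mu=h^2\sum_y\Delta_h\varphi(y)\,\delta_y,$$
$$\sigma(\eta)=4\sum_{i=1}^2\sin^2(\eta_i/2),\qquad p(\eta)=|\eta|^2S(\eta)/\sigma(\eta).$$
The measure $\mu$ has total variation $m$, and $\Delta\Phi_0=p(hD)\mu$.

Near the origin $S=1-|\eta|^2/6+O(|\eta|^4)$ and $\sigma=|\eta|^2-|\eta|^4/12+\eta_1^2\eta_2^2/6+O(|\eta|^6)$. Hence
$$p=1-\frac{|\eta|^2}{12}-\frac{\eta_1^2\eta_2^2}{6|\eta|^2}+O(|\eta|^4), \tag{3.3}$$
and this expansion may be differentiated. At every other zero $2\pi j$ of $\sigma$, a factor of $S$ vanishes to order four. So on the cell $2\pi j+[-\pi,\pi]^2$, $j\ne0$, the function $S/\sigma$ and its derivatives of order at most two are $O((1+|j_1|)^{-4}(1+|j_2|)^{-4})$. Therefore $p\in H^2$.

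We now have
$$\|\Delta\Phi_0\|_1\le Cm,\qquad \|\Phi_0\|_1\le m,\qquad \int_{\mathbb R^2\setminus R}\Phi_0\le h^2m. \tag{3.4}$$
The first inequality follows from Lemma 2.1. The second follows from $\langle\varphi,1\rangle_h=\langle\Delta_h\varphi,|x|^2/4\rangle_h$. For the third, only nodes $y$ at distance $h$ from $B$ contribute. Each of them has its own neighbour $y'\in\gamma_h$, and $\varphi(y)=h^2\Delta_h\varphi(y')$.

*Step 2: the main part of the truncation error.* For $\rho>0$ put
$$Q_\rho=\int\Phi_0\,\partial_1^2\partial_2^2Z_\rho^2w\,dx.$$
Since $\langle\varphi,\Delta_hw\rangle_h=\int w\,d\mu$, the Fourier transform gives
$$\langle\varphi,\Delta_hw\rangle_h-\int\Phi_0f+\frac{h^2}6Q_h=h^2\int q(hD)f\,d\mu, \tag{3.5}$$
where
$$q(\eta)=\frac{p(\eta)-1}{|\eta|^2}+\frac16\,\hat\zeta(\eta)^2p(\eta)\,\frac{\eta_1^2\eta_2^2}{|\eta|^4}.$$
By (3.3), the terms that are discontinuous at the origin cancel, and $q=-1/12+O(|\eta|^2)$ has bounded second derivatives there. Thus $q\in H^2$, and the right side of (3.5) is $O(h^2m\|f\|_\infty)$.

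The function $(\hat\zeta(\eta)^2-\hat\zeta(2\eta)^2)\eta_1^2\eta_2^2|\eta|^{-4}$ also belongs to $H^2$. Hence, for all $t>0$,
$$|Q_t-Q_{2t}|\le C\|\Delta\Phi_0\|_1\|f\|_\infty\le Cm\|f\|_\infty.$$
Put $E=\int\Phi_0|f|$. The sign hypothesis and (3.4) give $\int\Phi_0f\le-E+2h^2m\|f\|_\infty$. So, for $\rho=2^jh$ with $j\ge0$,
$$\langle\varphi,\Delta_hw\rangle_h\le-E+\frac{h^2}6|Q_\rho|+C(1+j)h^2m\|f\|_\infty. \tag{3.6}$$
If $\rho\in(1/2,1]$, then $|Q_\rho|\le Cm\|w\|_\infty\le Cm\|f\|_\infty$. This proves (3.1).

*Step 3: bounded second derivatives.* Let $M=\|D^2w\|_\infty$, and choose $\rho=2^jh$ between $hL^{1/2}$ and $2hL^{1/2}$. Put
$$\Phi=Z_\rho\Phi_0,\qquad Y=\partial_1\partial_2Z_\rho w,\qquad \varepsilon=\rho^2m.$$
Then $Q_\rho=-\int\partial_1\Phi\,\partial_2Y$, and so
$$|Q_\rho|^2\le\int\frac{|\nabla\Phi|^2}{\Phi+\varepsilon}\cdot\int(\Phi+\varepsilon)|\nabla Y|^2.$$
Since $\|\Phi\|_\infty\le Cm\rho^{-2}$, the first factor satisfies
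$$\int\frac{|\nabla\Phi|^2}{\Phi+\varepsilon}=-\int\Delta\Phi\,\log(1+\Phi/\varepsilon)\le CmL.$$
For the second factor we use
$$|Y|\le M,\qquad \int|\nabla Y|^2\le CM^2\rho^{-2},\qquad |\Delta Y|\le C\rho^{-2}Z_{2\rho}|f|.$$
By (2.1) and (3.4), $\|Z_{2\rho}\Phi-\Phi_0\|_1\le C\rho^2m$. Consequently
$$\int\Phi|\nabla Y|^2=\frac12\int Y^2\Delta\Phi-\int\Phi Y\Delta Y\le CM^2m+CM\rho^{-2}E.$$
Also $\varepsilon\int|\nabla Y|^2\le CM^2m$. Young's inequality now yields
$$\frac{h^2}6|Q_\rho|\le Ch^2mML^{1/2}+E+Ch^4\rho^{-2}mML.$$
The last term is at most $Ch^2mM$, and $1+j\le CL^{1/2}$. Substituting in (3.6) proves (3.2). □

**Theorem 3.1.** *Every generalized solution of $(I_C)$ satisfies*
$$d_h(u)\le Ch^2L\,\|\Delta u\|_\infty.$$
*If in addition $u\in C^{1,1}(\bar R)$, then*
$$d_h(u)\le Ch^2L^{1/2}\|D^2u\|_\infty.$$

**Proof.** We may replace $V$ by its intersection $[a_0,a_1]$ with $[-\|\Delta u\|_\infty,\|\Delta u\|_\infty]$. Suppose that $d_h(u)>t\ge0$. Then the compact convex set
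$$\{\Delta_h(u+e)|_{\omega_h}:\ \|e\|_h\le t,\ e=0\text{ on }\gamma_h\}$$
is disjoint from $[a_0,a_1]^{\omega_h}$. By separation there is a grid function $\varphi=\varphi_+-\varphi_-$, vanishing outside $\omega_h$, such that
$$t\,h^2\sum_{\omega_h}|\Delta_h\varphi|<\Big\langle\varphi_+,\Delta_h\Big(u-\frac{a_1|x|^2}4\Big)\Big\rangle_h+\Big\langle\varphi_-,\Delta_h\Big(\frac{a_0|x|^2}4-u\Big)\Big\rangle_h.$$
We have $\Delta_h\varphi_\pm\ge-|\Delta_h\varphi|$ in $\omega_h$ and $\Delta_h\varphi_\pm\ge0$ elsewhere. The sum of $\Delta_h\varphi_\pm$ over the grid is zero, so
$$\sum_{h\mathbb Z^2}|\Delta_h\varphi_\pm|\le2\sum_{\omega_h}|\Delta_h\varphi|.$$
Extend $u$ by reflection. Multiply $u-a_1|x|^2/4$ and $a_0|x|^2/4-u$ by a fixed cutoff equal to one near $\bar R$. Both products are superharmonic in $R$, and Proposition 3.1 gives the required bounds for $t$. □

**Remark 3.1.** The logarithms are caused by the anisotropy of the stencil. The nine-point operator, with weights $4/6$, $1/6$ and $-20/6$, has the symbol
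$$\sigma-\tfrac83\sin^2(\eta_1/2)\sin^2(\eta_2/2)=|\eta|^2-|\eta|^4/12+O(|\eta|^6),$$
which is comparable to $\sigma$. For this operator (3.4) holds up to constants. The mixed term is absent from (3.3), so (3.5) holds without $Q_h$ and with $q=(p-1)/|\eta|^2\in H^2$. The same proof then gives $d_h(u)\le Ch^2\|\Delta u\|_\infty$.

## 4. A domain in which the truncation error accumulates

If $u$ is harmonic, then $\Delta_hu=\frac{h^2}3\operatorname{Re}\partial^4u+O(h^4)$ locally. We therefore look for a potential $u$ for which $\operatorname{Re}\partial^4u$ has a large integral against a Green function.

Let $K=n^2$, where $n$ is a large integer chosen below, and put $N_j=K^j$. Define
$$g(z)=\frac1{10}\sum_{j\ge1}z^{N_j},\qquad \psi(z)=\int_0^ze^{g},\qquad \delta(z)=(1-|z|)|\psi'(z)|.$$
Since $\sum_{N_j\le l}N_j\le2l$, a comparison of Taylor coefficients gives
$$\sum_jN_js^{N_j-1}\le\frac2{1-s}\qquad(0\le s<1). \tag{4.1}$$
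Thus $|g'(z)|\le1/(5(1-|z|))$. Lemma 2.3 applies with $k=2/5$ to each function $\psi(sz)$, $0<s<1$, so $\psi$ is univalent. Integrating $g'$ along a radius gives
$$\Big|\log\frac{|\psi'(z)|}{|\psi'(\tau z)|}\Big|\le\frac15\log\frac{1-\tau|z|}{1-|z|}\qquad(0\le\tau\le1). \tag{4.2}$$
Put $D=\psi(\mathbb D)$. By (4.2) and Koebe's one-quarter theorem,
$$D\subset\mathbb D(0,5/4),\qquad (1-|z|)^2\le\delta(z)\le1,\qquad \mathbb D(\psi(z),\delta(z)/4)\subset D. \tag{4.3}$$
For $0<r<1$ put $\ell=\log\frac1{1-r}$ and $G_r(z)=\log^+(r/|z|)$. For $H$ holomorphic in $D$ put
$$I_r(H)=\int_{\mathbb D}G_r(z)\,H(\psi(z))\,|\psi'(z)|^2\,dA(z).$$
Note that $|I_r(H)|\le C\sup|H|$.

**Lemma 4.1.** *For a suitable $n$ there is a function $b$, holomorphic in $D$, such that $\beta=b\circ\psi$ satisfies $\beta(0)=0$ and $|\beta'(z)|\le C/(1-|z|)$, and*
$$\operatorname{Re}I_r(b'')\ge c\ell-C\qquad(0<r<1).$$

**Proof.** For any holomorphic $b$ put $a=\beta'/\psi'$. Then
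$$b''(\psi)|\psi'|^2=a'\,\overline{\psi'}=\tfrac14\Delta(a\bar\psi).$$
By Green's formula, $I_r(b'')=\frac14\int_0^{2\pi}(a\bar\psi)(re^{i\theta})\,d\theta$. Expanding $a$ and $\psi$ in power series shows that the derivative of this expression in $r$ is $\frac12\int_0^{2\pi}a\,\overline{\psi'}e^{-i\theta}d\theta$. Hence
$$I_r(b'')=\frac12\int_0^r\!\!\int_0^{2\pi}\beta'(se^{i\theta})\,e^{-i\theta}\,e^{-2i\operatorname{Im}g(se^{i\theta})}\,d\theta\,ds. \tag{4.4}$$
We choose each block of $\beta'$ to compensate for the rotation produced by the preceding terms of $g$.

The function $P_j(\theta)=\exp(\frac i5\sum_{l<j}\sin N_l\theta)$ has Lipschitz constant at most $N_j/K$. By Jackson's theorem [16] there is a Laurent polynomial $q_j$, with exponents of modulus at most $M_j=N_j/n$, such that
$$|q_j(e^{i\theta})-P_j(\theta)|\le C/n.$$
For large $n$ we have $|q_j|\le2$ on the circle. Bernstein's inequality and the maximum principle then give
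$$|q_j(z)|\le2|z|^{-M_j},\qquad |q_j'(z)|\le2M_j|z|^{-M_j-1}\qquad(0<|z|\le1). \tag{4.5}$$
Define $\beta$ by $\beta(0)=0$ and
$$\beta'(z)=\sum_{j\ge1}N_jz^{N_j+1}q_j(z).$$
The $j$th term is a polynomial bounded by $2N_j|z|^{N_j/2}$. So (4.1) gives the required bound for $\beta'$.

Let $T_j(r)$ be the contribution of the $j$th term to (4.4). With $s=e^{-t/N_j}$,
$$T_j(1)=\frac12\int_0^\infty\!\!\int_0^{2\pi}e^{-t}s^2e^{iN_j\theta}\,q_j(se^{i\theta})\,e^{-2i\operatorname{Im}g(se^{i\theta})}\,d\theta\,dt.$$
The integrand is bounded by $2e^{-t/2}$. Fix $t>0$ and let $n\to\infty$. Uniformly in $j$ and $\theta$ we have $s\to1$ and, by (4.5), $q_j(se^{i\theta})-P_j(\theta)\to0$. Furthermore,
$$\Big|10\operatorname{Im}g(se^{i\theta})-\sum_{l<j}\sin N_l\theta-e^{-t}\sin N_j\theta\Big|\le\frac{2t}K+\sum_{l\ge1}e^{-tK^l}\to0.$$
By dominated convergence, $\operatorname{Re}T_j(1)$ tends, uniformly in $j$, to
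$$\gamma=\frac12\int_0^\infty e^{-t}\int_0^{2\pi}\sin\theta\,\sin\big(\tfrac15e^{-t}\sin\theta\big)\,d\theta\,dt>0.$$
Fix $n$ so that $\operatorname{Re}T_j(1)\ge\gamma/2$ for all $j$.

Choose $J$ with $K^J\le1/(1-r)<K^{J+1}$. Then
$$\sum_{j\le J}|T_j(1)-T_j(r)|\le C\sum_{j\le J}N_j(1-r)\le C,\qquad \sum_{j>J}|T_j(r)|\le C\sum_{j>J}r^{N_j/2}\le C.$$
Thus $\operatorname{Re}I_r(b'')\ge\gamma J/2-C$, which proves the lemma. □

For a bounded function $\mu$ with compact support, possibly complex valued, write
$$U_\mu(w)=-\frac1{2\pi}\int\log|w-y|\,\mu(y)\,dA(y).$$
Then $\Delta U_\mu=-\mu$, and outside the support
$$\partial^2U_\mu(w)=\frac1{4\pi}\int\frac{\mu(y)\,dA}{(w-y)^2},\qquad \partial^4U_\mu(w)=\frac3{2\pi}\int\frac{\mu(y)\,dA}{(w-y)^4}.$$
The next lemma is a variant of a representation due to Bers [4].

**Lemma 4.2.** *There is a bounded function $\mu$, vanishing in $D$ and outside $\mathbb D(0,2)$, such that $b''+4\partial^4U_\mu$ is bounded in $D$.*

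**Proof.** Let $W$ be the primitive of $b$ with $W(0)=0$. It is bounded, by (4.2) and the estimate $|\beta(z)|\le C\log\frac1{1-|z|}$.

Fix $s<1$, put $\psi_s(z)=\psi(sz)$, and let $\Psi$ be the extension of $\psi_s$ given by Lemma 2.3. Define $W_s=W$ on $\psi_s(\overline{\mathbb D})$, and
$$W_s(\Psi(z))=W(a)+(\Psi(z)-a)\,b(a),\qquad a=\psi_s(z^*),\quad|z|>1.$$
The last term equals $(z-z^*)\psi_s'(z^*)\beta(sz^*)$, and $|z-z^*|=(1-|z^*|^2)/|z^*|$. The same two estimates therefore show that $W_s$ is bounded uniformly in $s$.

For $|z|>1$ we have $d\Psi=\psi_s'(z^*)\,dz+(z-z^*)\psi_s''(z^*)\,dz^*$. Hence
$$|d\Psi|\ge\tfrac35|\psi_s'(z^*)||dz|,\qquad |da|=|\psi_s'(z^*)||z^*|^2|dz|.$$
So $W_s$ is continuous, and it is smooth up to the curve $\psi_s(\partial\mathbb D)$ from both sides. Since
$$d(W_s\circ\Psi)=b(a)\,d\Psi+(\Psi-a)\,b'(a)\,da,$$
outside that curve we obtain
$$|\bar\partial W_s|\le\tfrac53|z^*|^2|z-z^*|\,|\beta'(sz^*)|\le C.$$

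Let $\mu_s$ equal $\bar\partial W_s$ in $\mathbb D(0,2)$ and zero elsewhere. Apply the Cauchy–Pompeiu formula to $W_s$ in $\mathbb D(0,2)$ and differentiate three times. This shows that $|b''+4\partial^4U_{\mu_s}|\le C$ in $\psi_s(\mathbb D)$. Any weak-star limit of $\mu_s$ as $s\to1$ has the required properties. □

The density $\mu$ is complex, whereas we need a nonnegative one. Rotations remove this difficulty.

**Proposition 4.1.** *Put $\psi_k=e^{-ik\pi/8}\psi$ for $k=0,1,2,3$. There are functions $f_k$ with $0\le f_k\le1$, vanishing in $\psi_k(\mathbb D)$ and outside $\mathbb D(0,2)$, with the following property. For every $r$ sufficiently close to $1$, at least one of the potentials $U_k=U_{f_k}$ satisfies*
$$\int_{\mathbb D}G_r\,\operatorname{Re}(\partial^4U_k)(\psi_k)\,|\psi_k'|^2\,dA\ge c\ell. \tag{4.6}$$

**Proof.** Splitting into positive and negative real and imaginary parts, write $-\mu=C_0\sum_{k=0}^3i^k\mu_k$ with $0\le\mu_k\le1$. Put $f_k(w)=\mu_k(e^{ik\pi/8}w)$. Then
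$$(\partial^4U_k)\circ\psi_k=i^k(\partial^4U_{\mu_k})\circ\psi.$$
By Lemma 4.2, the sum of the four integrals in (4.6) equals $\operatorname{Re}I_r(b'')/(4C_0)+O(1)$. Now apply Lemma 4.1. □

## 5. Lower estimates for generalized and classical solutions

Fix $r$ close to $1$, and choose $k$ as in Proposition 4.1. In the next two statements we write $\psi,f,U$ for $\psi_k,f_k,U_k$. Put
$$A(z)=(\partial^2U)(\psi(z)),\qquad A^*(z)=\max_{0\le\tau\le1}|A(\tau z)|.$$
The function $A$ is holomorphic. By (4.3) and the integral formulas for the derivatives of $U$,
$$|A(0)|\le C,\qquad |A'(z)|\le\frac C{1-|z|},\qquad |(\partial^4U)(\psi(z))|\,|\psi'(z)|^2\le\frac C{(1-|z|)^2}. \tag{5.1}$$

**Lemma 5.1.** *If $|w-\psi(z)|\le\delta(z)/8$, then for all $y$*
$$|U(y)-U(w)-\nabla U(w)\cdot(y-w)|\le C(1+A^*(z))\,|y-w|^2.$$
*For $|w|\ge3$ the same inequality holds without the term $A^*(z)$.*

**Proof.** Put $t=2|y-w|$ and
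$$T_t(w)=\frac1{4\pi}\int_{|x-w|>t}\frac{f(x)}{(w-x)^2}\,dA(x).$$
The potential of the part of $f$ in $\mathbb D(w,t)$ has gradient $O(t)$. The potential of the remaining part has third derivatives $O(1/t)$ in $\mathbb D(w,t/2)$. Hence the left side is at most $(C+|T_t(w)|)|y-w|^2$.

If $t\ge1$ or $|w|\ge3$, then $|T_t(w)|\le C$. If $t<\delta(z)$, then $T_t(w)=T_{\delta(z)}(w)+O(1)$, because $f$ vanishes in $\mathbb D(w,\delta(z)/8)$.

It remains to consider $\delta(z)\le t\le1$. Since $\delta(0)=1$, there is $\tau\in[0,1]$ with $\delta(\tau z)=t$. Put $w'=\psi(\tau z)$. Integrating (4.2) gives $|\psi(z)-w'|\le5t/4$, so $|w-w'|\le2t$. Also $f$ vanishes in $\mathbb D(w',t/4)$.

The disc $\mathbb D(w,4t)$ therefore contributes $O(1)$ to each of $T_t(w)$ and $\partial^2U(w')$. Outside this disc their kernels differ by $O(t|x-w|^{-3})$. Thus $T_t(w)=A(\tau z)+O(1)$. □

**Proposition 5.1.** *Let $\rho=(1-r)^2/16$. For $r$ sufficiently close to $1$ there are a nonnegative function $\varphi\in C_c^\infty(\psi(\mathbb D))$ and a superharmonic function $\widetilde U$ such that:*

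(i) *$U$ is harmonic in the $\rho$-neighbourhood of $\operatorname{supp}\varphi$, and $\widetilde U=U$ there and for $|w|\ge3$;*

(ii) *$|D^2\widetilde U|\le C\ell^{1/2}$;*

(iii) *$\|\Delta\varphi\|_1\le4\pi$, $-\Delta\varphi\le C$, and $|D^j\varphi|\le C\rho^{-j}$ for $0\le j\le4$;*

(iv) *$\int\varphi\,\operatorname{Re}\partial^4U\,dA\ge c\ell$.*

**Proof.** Let $P$ be the radial solution of $-\Delta P=(1-|z|)^{-2}$ in $\mathbb D$ that vanishes on $|z|=r$. For $|z|\le r$,
$$0\le P(z)\le P(0)=\int_0^r\frac{s\log(r/s)}{(1-s)^2}\,ds\le\ell.$$
Green's formula and (5.1) give
$$\int_0^{2\pi}|A(re^{i\theta})|^2d\theta=2\pi|A(0)|^2+4\int G_r|A'|^2\,dA\le C\ell.$$
By the Hardy–Littlewood maximal theorem for $H^2$ [7], the same bound holds with $A^*$ in place of $A$.

For a large constant $\Lambda$, consider
$$\Omega=\{z:\ |z|<r,\ A^*(z)<\Lambda\ell^{1/2}\}.$$
This set is open and star-shaped, and it contains $\mathbb D(0,1/2)$. Let $G$ be its Green function with pole at $0$, extended by zero. Then $0\le G\le G_r$ and $\Delta G=2\pi(\nu-\delta_0)$, where $\nu$ is the harmonic measure of $\Omega$ at $0$.

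The function $(A^*)^2$ is continuous and subharmonic. It is majorized in $\mathbb D(0,r)$ by its Poisson integral, so $\int(A^*)^2d\nu\le C\ell$. On $\partial\Omega\cap\mathbb D(0,r)$ we have $A^*=\Lambda\ell^{1/2}$. This set therefore has $\nu$-measure at most $C\Lambda^{-2}$, and
$$\int\frac{G_r-G}{(1-|z|)^2}\,dA=2\pi\int P\,d\nu\le C\Lambda^{-2}\ell.$$
By (5.1) we can fix $\Lambda$, independently of $r$, so that (4.6) holds with $G$ in place of $G_r$ and with a smaller $c$.

Apply Lemma 2.2 with $\lambda=C\ell^{1/2}$ and $C$ large. This gives $\widetilde U$ and (ii). By Lemma 5.1, $\widetilde U=U$ for $|w|\ge3$. Since $\delta(z)/8\ge2\rho$ for $|z|\le r$, the same lemma gives $\widetilde U=U$ in the $2\rho$-neighbourhood of $\psi(\bar\Omega)$. This neighbourhood lies in $\psi(\mathbb D)$.

Extend $\varphi_0=G\circ\psi^{-1}$ by zero. By Koebe's theorem $\psi(\Omega)\supset\mathbb D(0,1/8)$, so $\varphi_0+\log|w|$ is harmonic in that disc. Put
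$$\varphi_1=\varphi_0+\log|w|-Z_{1/16}\log|w|,\qquad \varphi=Z_\rho\varphi_1.$$
The function $\varphi_1$ equals $Z_{1/16}\varphi_0$ in $\mathbb D(0,1/16)$ and equals $\varphi_0$ elsewhere. Thus $\varphi_1\ge0$ and
$$\Delta\varphi_1=2\pi(\psi_*\nu-\zeta_{1/16}).$$
In particular $-\Delta\varphi_1\le C$, and the maximum principle gives $\varphi_1\le C$. This proves (i) and (iii).

Replacing $\varphi_0$ by $\varphi_1$ changes the integral against $\partial^4U$ by $O(1)$. Replacing $\varphi_1$ by $\varphi$ leaves it unchanged, by the mean value property. This proves (iv). □

**Theorem 5.1.** *Let $V=[-1,0]$. There are $c,h_0>0$ such that the following hold.*

(a) *There is a generalized solution $u_*$ of $(I_C)$ such that, for every $h\le h_0$ and every grid function $v$ with $\Delta_hv\le0$ in $\omega_h$,*
$$\|v-u_*\|_h\ge ch^2L.$$
*If moreover $v\ge u_*$ at the nodes, then $h^2\sum_{\omega_h}(v-u_*)\ge ch^2L$.*

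(b) *For every $h\le h_0$ there is a solution $u^h\in C^\infty(\bar R)$ of $(I_C)$, with $|D^2u^h|\le1$, for which both conclusions of* (a) *hold with $u^h$ in place of $u_*$ and $L^{1/2}$ in place of $L$.*

*No boundary condition is imposed on $v$.*

**Proof.** Let $\kappa=1/40$, and let $x_0,\dots,x_3$ be the points with coordinates in $\{1/4,3/4\}$. The discs $\mathbb D(x_k,4\kappa)$ are disjoint and lie in $R$. Define $u_k\in H_0^1(R)$ and $u_*$ by
$$-\Delta u_k=f_k\Big(\frac{x-x_k}\kappa\Big),\qquad u_*=\sum_{k=0}^3u_k.$$
Then $u_*$ solves $(I_C)$. In $\mathbb D(x_k,4\kappa)$, both $u_k$ and $u_*$ differ from $\kappa^2U_k((x-x_k)/\kappa)$ by fixed harmonic functions. By reflection, $u_k$ is smooth in $\bar R\setminus\mathbb D(x_k,3\kappa)$.

Given a small $h$, choose $r$ so that $\rho=h^{1/6}$. Then $\ell=L/12-\log4$. Take $k$, $\varphi$ and $\widetilde U$ from Proposition 5.1, and put
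$$\phi(x)=\varphi\Big(\frac{x-x_k}\kappa\Big),\qquad \tilde u=Z_{\kappa\rho/2}\Big[u_k+\kappa^2(\widetilde U-U_k)\Big(\frac{\cdot-x_k}\kappa\Big)\Big].$$
The function in brackets is extended by odd reflection before mollifying. Then $\tilde u$ is smooth, superharmonic in $R$ and zero on $B$, and $|D^2\tilde u|\le CL^{1/2}$. In the $\kappa\rho/2$-neighbourhood of $\operatorname{supp}\phi$ it coincides with $u_k$.

Let $u$ be either $u_*$ or $\tilde u$. In that neighbourhood $u$ is harmonic and bounded uniformly in $h$. So $|D^ju|\le C\rho^{-j}$ for $j\le6$ in the neighbourhood of half the size. On $\operatorname{supp}\phi$, Taylor's formula gives
$$\Delta_hu=\frac{h^2}{12}(\partial_1^4+\partial_2^4)u+O(h^4\rho^{-6})=\frac{h^2}3\operatorname{Re}\partial^4u+O(h^3).$$
By (iv) and scaling, $\int\phi\operatorname{Re}\partial^4u\ge c\ell-C$. The integrand has Lipschitz constant $O(\rho^{-5})$, so its Riemann sum differs from the integral by $O(h\rho^{-5})=O(1)$. Hence, for small $h$,
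$$\langle\phi,\Delta_hu\rangle_h\ge ch^2L. \tag{5.2}$$
Similarly, $\Delta_h\phi=\Delta\phi+O(h^2\rho^{-4})$, and $\Delta\phi$ has Lipschitz constant $O(\rho^{-3})$. So (iii) gives
$$h^2\sum|\Delta_h\phi|\le C,\qquad -\Delta_h\phi\le C. \tag{5.3}$$
If $\Delta_hv\le0$ in $\omega_h$, then (5.2) and summation by parts give
$$ch^2L\le\langle\phi,\Delta_h(u-v)\rangle_h=\langle-\Delta_h\phi,\,v-u\rangle_h.$$
The two inequalities (5.3) now give the two conclusions of (a), both for $u_*$ and for $\tilde u$.

For (b), take $u^h=\tilde u/(C_1L^{1/2})$, with $C_1$ so large that $|D^2u^h|\le1/2$. Then $\Delta u^h\in[-1,0]$, and the conclusions follow by homogeneity. □

Combining Theorems 3.1 and 5.1 gives the exact orders.

**Corollary 5.1.** *Let $V=[-1,0]$. As $h\to0$,*
$$\sup\{d_h(u):\ u\text{ is a generalized solution of }(I_C)\}\asymp h^2|\log h|,$$
$$\sup\{d_h(u):\ u\in C^2(\bar R)\text{ solves }(I_C),\ |D^2u|\le1\}\asymp h^2|\log h|^{1/2}.$$

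**Remark 5.1.** The lower bound $h^2L$ holds for every compact convex $V\subset\mathbb R^n$ with more than one point, with constants depending on $V$. Choose $p,q\in V$ and a vector $e$ with $e\cdot p=\max_{y\in V}e\cdot y>e\cdot q$. Let $T\in H_0^1(R)$ satisfy $\Delta T=1$, and put $u=pT+(p-q)u_*$. Then $\Delta u\in V$.

If $\Delta_hv\in V$, then $e\cdot(v-p|x|^2/4)$ is discretely superharmonic. The function $e\cdot(u-p|x|^2/4)$ is a positive multiple of $u_*$ plus a fixed harmonic function. The latter contributes only $O(h^2)$ to (5.2), so the same proof applies.

## 6. The optimal value of a convex problem with a state constraint

Let $\bar u$ be the least superharmonic majorant of $\chi$ that vanishes on $B$. It solves the obstacle problem and is harmonic where $\bar u>\chi$. In the cases below it has bounded Laplacian, and so it is the minimizer of $(P_C)$.

The minimum of two feasible grid functions is feasible. Hence $(P_A)$ also has a least feasible element $\bar u_h$, which is its minimizer. Denote the two optimal values by $J$ and $J_h$.

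**Theorem 6.1.**

(a) *Suppose that $\chi,\bar u\in C^{1,1}(\bar R)$, with $|D^2\chi|\le M$ and $|D^2\bar u|\le M$. Then*
$$\|\bar u_h-\bar u\|_h+|J_h-J|\le CMh^2|\log h|^{1/2}.$$

(b) *For every sufficiently small $h$ there is $\chi\in C^\infty(\bar R)$, satisfying the hypotheses of* (a) *with $M=1$, for which both $\|\bar u_h-\bar u\|_h$ and $J_h-J$ are at least $ch^2|\log h|^{1/2}$.*

(c) *For the fixed obstacle $\chi=u_*$, which has bounded Laplacian, both $\|\bar u_h-\bar u\|_h$ and $J_h-J$ are of exact order $h^2|\log h|$.*

**Proof.** The sum $h^2\sum_{\omega_h}\bar u$ is the integral of the bilinear interpolant of $\bar u$. Therefore
$$J_h-J=h^2\sum_{\omega_h}(\bar u_h-\bar u)+O(h^2\|\Delta\bar u\|_\infty). \tag{6.1}$$
For (a) we follow the comparison argument of [2,13], using the estimates of Section 3.

Apply Theorem 3.1 with $V=(-\infty,0]$. It gives a discretely superharmonic $v$, zero on $\gamma_h$, with $\|v-\bar u\|_h\le t:=CMh^2L^{1/2}$. The function $\min(v+t,\bar u_h)$ is feasible for $(P_A)$. Hence
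$$\bar u_h\le v+t\le\bar u+2t. \tag{6.2}$$

For the opposite inequality put
$$e=\bar u-\bar u_h,\qquad \omega'=\{x\in\omega_h:\ \bar u(x)-\chi(x)>9Mh^2\}.$$
At all other nodes of $\bar R$ we have $e\le9Mh^2$. If $\bar u(y)=\chi(y)$ at a point $y\in R$, then $\bar u-\chi$ has a minimum there, and so $(\bar u-\chi)(x)\le M|x-y|^2$. It follows that $\bar u$ is harmonic in the part of $R$ within distance $3h$ of $\omega'$.

Given $x\in\omega'$, let $\varphi\ge0$ be the discrete Green function of $\omega'$ with pole $x$, extended by zero. Thus $\Delta_h\varphi(x)=-h^{-2}$, and $\Delta_h\varphi=0$ at the other nodes of $\omega'$. Outside $\omega'$ the numbers $h^2\Delta_h\varphi$ are nonnegative and sum to one, so $m=2$. Summation by parts and $\Delta_h\bar u_h\le0$ give
$$e(x)=h^2\sum_{y\notin\omega'}e(y)\Delta_h\varphi(y)-\langle\varphi,\Delta_he\rangle_h\le9Mh^2+\langle\varphi,\Delta_h(-\bar u)\rangle_h.$$
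Apply (3.2) to $-\bar u$, reflected and cut off as before. It bounds the last term by $CMh^2L^{1/2}$. Together with (6.1) and (6.2), this proves (a).

For (b) and (c) take $\chi=u^h$ and $\chi=u_*$, respectively. These functions are superharmonic and vanish on $B$, so $\bar u=\chi$ and $\bar u_h\ge\bar u$ at the nodes. The lower bounds follow from Theorem 5.1 with $v=\bar u_h$, and from (6.1). The upper bound in (c) follows from (6.1) and (6.2), where the first estimate of Theorem 3.1 now gives $t=Ch^2L$. □

**Remark 6.1.** If $\chi\in C^{1,1}(\bar R)$ and $\chi<0$ on $B$, then $\bar u\in C^{1,1}(\bar R)$ automatically. This follows from Frehse's interior regularity theorem [8] and reflection near $B$.

The function $\bar u_h$ is also the linear finite element solution, with nodal constraints, on the triangulation obtained by cutting the grid squares along parallel diagonals. For this mesh and zero load, Theorem 6.1 thus lowers the power of the logarithm in the nodal estimate of [2,13] from $1$ to $1/2$, and shows that $1/2$ is optimal in the $W^{2,\infty}$ class.

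## References

[1] O. Alvarez, J.-M. Lasry, P.-L. Lions, Convex viscosity solutions and state constraints, J. Math. Pures Appl. 76 (1997) 265–288.

[2] C. Baiocchi, Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle, in: Mathematical Aspects of Finite Element Methods, Lecture Notes in Math., vol. 606, Springer, 1977, pp. 27–34.

[3] J. Becker, Löwnersche Differentialgleichung und quasikonform fortsetzbare schlichte Funktionen, J. Reine Angew. Math. 255 (1972) 23–43.

[4] L. Bers, A non-standard integral equation with applications to quasiconformal mappings, Acta Math. 116 (1966) 113–134.

[5] W.-J. Beyn, J. Rieger, Galerkin finite element methods for semilinear elliptic differential inclusions, Discrete Contin. Dyn. Syst. Ser. B 18 (2013) 295–312.

[6] C. Christof, $L^\infty$-error estimates for the obstacle problem revisited, Calcolo 54 (2017) 1243–1264.

[7] P.L. Duren, Theory of $H^p$ Spaces, Academic Press, New York, 1970.

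[8] J. Frehse, On the regularity of the solution of a second order variational inequality, Boll. Un. Mat. Ital. (4) 6 (1972) 312–315.

[9] R. Haverkamp, Eine Aussage zur $L_\infty$-Stabilität und zur genauen Konvergenzordnung der $H^1_0$-Projektionen, Numer. Math. 44 (1984) 393–405.

[10] N. Kopteva, Logarithm cannot be removed in maximum norm error estimates for linear finite elements in 3D, arXiv:1710.03262.

[11] F. Lempio, V.M. Veliov, Discrete approximations of differential inclusions, Bayreuth. Math. Schr. 54 (1998) 149–232.

[12] E.N. Mahmudov, Necessary and sufficient conditions for discrete and differential inclusions of elliptic type, J. Math. Anal. Appl. 323 (2006) 768–789.

[13] J. Nitsche, $L_\infty$-convergence of finite element approximations, in: Mathematical Aspects of Finite Element Methods, Lecture Notes in Math., vol. 606, Springer, 1977, pp. 261–274.

[14] R.H. Nochetto, E. Otárola, A.J. Salgado, Convergence rates for the classical, thin and fractional elliptic obstacle problems, arXiv:1410.2184.

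[15] Ch. Pommerenke, Boundary Behaviour of Conformal Maps, Springer, Berlin, 1992.

[16] A. Zygmund, Trigonometric Series, second ed., Cambridge Univ. Press, 1959.
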